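# Polynomial-Time Conditional Importance Sampling for Event Counts on Weakly Linked Networks with Concave Contagion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a conditional importance sampler for the probability that at least $k$ of $n$ networked components fail by a given horizon. We assume bounded total exposures, smooth intensities of comparable size, and monotone contagion with a concave (for example, linear) response. The graph is arbitrary and the total strength of contagion may be any fixed number, but each single link must be weaker than a constant independent of $n$. For $k\le\mu n$ with $\mu<1$ fixed, the estimator is unbiased. After a calibration that succeeds with high probability, it attains relative error $\eta$ using $O(n^2/\eta^2)$ single-component updates. For a large enough exposure bound, approximation becomes NP-hard if either the weak-link condition or concavity is dropped. We also show that the uniform-arrival estimator of Kim and Shkolnik has exponentially large relative variance already for independent components.

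## 1. Introduction

Defaults in a loan portfolio, infections in a population and failures in an engineered system all spread along a network of exposures. The risk of such a system is often summarized by the probability that the number of events reaches a high threshold within a given time. This probability can be exponentially small in the size of the system, which puts it out of reach of plain Monte Carlo.

Kim and Shkolnik [KS21, Theorem 3.1] introduced conditional importance sampling (cIS) for this problem. Their measure places the first $k$ arrivals uniformly before the horizon, so that every path lies in the tail event, and a likelihood ratio removes the bias. The identity holds for very general intensities, but it does not control the variance. Their large-system efficiency statements require small intensities, and Section 4.2 shows that their estimator can be exponentially inefficient even then.

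This paper gives a conditional sampler that keeps unbiasedness and adds a finite-sample guarantee. The relative variance can be made arbitrarily small at polynomial cost, and the sampled scenario is then close in law to the true conditional distribution. The guarantee covers thresholds $k\le\mu n$ in networks with bounded exposures, smooth comparable intensities, monotone concave contagion and individually weak links. The permitted link strength does not shrink with $n$. The result therefore includes graphs of large but bounded degree, where intensities stay random as $n\to\infty$ and no mean-field reduction is available.

The sampler uses annealed importance sampling [Jar97, Nea01] to move from independent event times to an exponentially tilted version of the model. The main work is a dimension-free Poincaré inequality for the tilted law. Concavity bounds its linear response below by a perfect square, and the ordering of events in time makes that square nondegenerate at any contagion strength. An induction on the number of components absorbs the fluctuations.

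Earlier efficiency results use a low-dimensional description or an explicit transform. Giesecke and Shkolnik [GS10] obtain asymptotic optimality for a restricted class of Markov chain models. Djehiche, Hult and Nyquist [DHN16] use subsolutions for mean-field portfolios and prove optimality in the effectively one-dimensional case. Exponential twisting applies to linear and affine Hawkes processes [ZBGG09, FS25], and particle schemes are studied in [CC10]. For general networks, the closest algorithm we know is the trajectory-space Markov chain of [SMB26, BSP26], which is supported by detailed balance and numerical evidence. Exact computation of infection probabilities is NP-hard [SD10]. We know of no earlier polynomial bound on the cost of estimating these exponentially small probabilities on general sparse networks.

Several ideas in the proof come from the study of spin systems. Convexity yields uniform functional inequalities for mean-field diffusions in [Wan24, BBD25], and [BBD25] also treats random graphs of diverging degree. Deriving a spectral gap from covariance bounds under conditioning is the principle of spectral independence and localization [ALO20, CE22]; here we condition on the past. Our linearization lemma is a second-order Poincaré estimate in the spirit of [Cha09]. See [Sch12] for related $L^2$ analyses of annealing.

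Section 2 states the model. Section 3 presents the sampler and the main theorem. Section 4 treats asymptotic efficiency and hardness, Section 5 gives examples, and Section 6 concludes. The appendices contain the proofs and computational details.

## 2. Problem Formulation

### 2.1. Preliminaries

There are $n$ names with event times $T_1,\dots,T_n$ and counting process $\overline N_t=\sum_i1_{\{T_i\le t\}}$. Fix a horizon $T$ and put $\mathbb X=[0,T]\cup\{\infty\}$. A *scenario* $x\in\mathbb X^n$ records $x_i=T_i$ if $T_i\le T$, and $x_i=\infty$ otherwise. We write $N(x)=\overline N_T$, and $x^{i\to s}$ for $x$ with its $i$th coordinate replaced by $s$.

Under $\mathrm P$, the intensity of name $i$ up to its event time is
$$\lambda_i\big(t,y_i(t;x)\big),\qquad y_i(t;x)=\sum_{j\ne i}h_{ij}(t-x_j).$$
All functions are measurable, and $h_{ij}(u)=0$ for $u\le0$. The model need not be Markov.

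For $K\ge1$ and $\epsilon>0$, the class $\mathcal M(K,\epsilon)$ consists of the models for which some $\alpha>0$ and some nonnegative matrix $\delta$ with zero diagonal satisfy the following.

- **(A1) Bounded exposure.** We have $0\le h_{ij}\le\delta_{ij}$, and all row and column sums of $\delta$ are at most $K$. On $[0,\sum_j\delta_{ij}]$, the function $\lambda_i(t,\cdot)$ is $C^3$ with values in $[\alpha,K\alpha]$, and its first three derivatives are at most $K\alpha$ in absolute value.
- **(A2) Monotone contagion.** The cumulative hazard $\Lambda_i(t;x)=\int_0^t\lambda_i(u,y_i(u;x))\,du$ is nonincreasing in each $x_j$.
- **(A3) Concave response.** Each $\lambda_i(t,\cdot)$ is concave.
- **(A4) Weak links.** Each $\delta_{ij}$ is at most $\epsilon$.

The linear response $\lambda_i(t,y)=a_i(t)+\alpha y$ satisfies (A2) and (A3) for all nonnegative kernels. Any nondecreasing concave response satisfies them when the kernels are nondecreasing.

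### 2.2. Objective

Fix $\mu\in(0,1)$. We wish to estimate $\mathrm P(\mathcal E_k)$, where $\mathcal E_k=\{\overline N_T\ge k\}$ and $1\le k\le\mu n$. Put $\theta=\mu/(1-\mu)$. We assume throughout that
$$\alpha T\le\theta. \tag{1}$$
This excludes no rare event. If (1) fails, then $1-e^{-\alpha T}\ge\mu$, so $\overline N_T$ dominates a Binomial$(n,\mu)$ variable and $\mathrm P(\mathcal E_k)\ge1/2$.

We count cost in updates of a single event time, assuming exact real arithmetic and exact evaluation of $\lambda_i$ and $\Lambda_i$. An update evaluates these only for one name and the names exposed to it.

## 3. Conditional Importance Sampling Measure

Fix a tilt $z\in[1,\theta/(\alpha T)]$. Let $\nu$ be the measure on $\mathbb X$ with density $z\alpha$ on $[0,T]$ and unit mass at $\infty$. For $u\in[0,1]$ put $\lambda_i^u=(1-u)\alpha+u\lambda_i$ and
$$H_u(x)=\sum_{i=1}^n\Big(1_{\{x_i\le T\}}\log\frac{\lambda_i^u(x_i,y_i(x_i;x))}{\alpha}-\int_0^{x_i\wedge T}\lambda_i^u(t,y_i(t;x))\,dt\Big).$$
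Define the probability measure $\pi_{z,u}=Z_u^{-1}e^{H_u}\nu^{\otimes n}$. By the likelihood formula for point processes [Bré81],
$$\pi_{z,1}=Z_1^{-1}z^{N}\,\mathrm P. \tag{2}$$
Under $\pi_{z,0}$ the coordinates are independent and the finite ones are truncated exponentials. Its normalizer is $Z_0=(e^{-\alpha T}+z(1-e^{-\alpha T}))^n$.

An *update at level $u$* draws $i$ uniformly and $s$ from $\nu/\nu(\mathbb X)$. It then moves from $x$ to $x^{i\to s}$ with probability $\frac12\min\{1,e^{H_u(x^{i\to s})-H_u(x)}\}$. A *sweep* consists of $Rn$ updates, with $R$ fixed below. Set $\psi=z^{k-N}1_{\mathcal E_k}$.

**Algorithm 1.** Annealed cIS with parameters $z$ and $L$.

1. Draw $x^0\sim\pi_{z,0}$ and set $w\leftarrow z^{-k}Z_0$.
2. For $l=1,\dots,L$, multiply $w$ by $\exp\{H_{l/L}(x^{l-1})-H_{(l-1)/L}(x^{l-1})\}$. Then obtain $x^l$ from $x^{l-1}$ by a sweep at level $l/L$.
3. For $l=L+1,\dots,2L$, obtain $x^l$ from $x^{l-1}$ by a sweep at level $1$.
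4. Set $\mathcal L_k=wL^{-1}\sum_{l>L}\psi(x^l)$. Choose $Y$ among $x^{L+1},\dots,x^{2L}$ with probabilities proportional to $\psi$. If all these values vanish, let $Y$ be a fixed point of $\mathcal E_k$.
5. Return $(Y,\mathcal L_k)$.

Let $\mathrm Q_k$ be the law of a run with given $z$. Write $\rho(z)$ for the mean of $N$ under $\pi_{z,1}$. Call $z$ *admissible* if $|\rho(z)-k|\le\frac12\sqrt k$, or if $z=1$ and $\rho(1)>k+\frac12\sqrt k$.

**Theorem 3.1.** *For every $K\ge1$ and $\mu\in(0,1)$ there are $\epsilon_0>0$, $R\in\mathbb N$ and $C<\infty$, depending only on $(K,\mu)$, such that the following hold for every $n$, every model in $\mathcal M(K,\epsilon_0)$ satisfying (1), and every $1\le k\le\mu n$.*

*(i) For all $z\in[1,\theta/(\alpha T)]$ and $u\in[0,1]$, the measure $\pi_{z,u}$ satisfies*
$$\operatorname{Var}F\le C\sum_{i=1}^n\mathrm E\operatorname{Var}_iF\qquad\text{for all bounded }F,$$
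*where $\operatorname{Var}_i$ is the variance given all coordinates except $x_i$.*

*(ii) For all such $z$ and all $L\geq 1$, we have $Y\in\mathcal E_k$ and $\mathrm E^{\mathrm Q_k}(\mathcal L_kf(Y))=\mathrm E^{\mathrm P}(f1_{\mathcal E_k})$ for bounded $f$. In particular, $\mathcal L_k$ is unbiased for $\mathrm P(\mathcal E_k)$.*

*(iii) An admissible $z$ exists. For $\beta\in(0,1)$, one is found with probability at least $1-\beta$ using $Cn^2\log^2(2n/\beta)$ updates.*

*(iv) If $z$ is admissible and $L\ge Cn$, then*
$$\frac{\operatorname{Var}^{\mathrm Q_k}(\mathcal L_k)}{\mathrm P(\mathcal E_k)^2}\le\frac{Cn}{L}.$$

*(v) Under the conditions of (iv), the law of $Y$ is within $\sqrt{Cn/L}$ of $\mathrm P(\cdot\mid\mathcal E_k)$ in total variation.*

The proof is in Appendices A.1–A.6 and B.1. Taking $L=\lceil Cn/\eta^2\rceil$ gives relative root mean square error at most $\eta\le1$ with $O(n^2/\eta^2)$ updates. By (ii), a failed calibration can increase the variance but cannot introduce bias.

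The same sampler estimates point probabilities to the right of the mean.

**Corollary 3.2.** *In the setting of Theorem 3.1, suppose also that $k\ge\mathrm E^{\mathrm P}(\overline N_T)$. Then (ii)–(v) hold with $\mathcal E_k$ replaced throughout by $\{\overline N_T=k\}$.*

## 4. Asymptotic Properties

### 4.1. Short-time, small-intensity and large-system regimes

The constants in Theorem 3.1 do not involve $n$, $k$, $\alpha$ or $T$. Within $\mathcal M(K,\epsilon_0)$ and for $k\le\mu n$, part (iv) therefore covers $T\downarrow0$, $\alpha\downarrow0$ and $n\uparrow\infty$, separately or jointly. With admissible tilts, the relative error is bounded when $L=\lceil Cn\rceil$ and vanishes when $L/n\to\infty$.

### 4.2. Comparison with uniform arrivals

Let $\overline p$ denote the aggregate intensity. The estimator of [KS21] is
$$\mathcal L^{\rm KS}=\frac{T^k}{k!}\,e^{-\int_0^{\tau_k}\overline p_s\,ds}\prod_{j=1}^k\overline p_{\tau_j-},$$
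where $\tau_1<\dots<\tau_k$ are uniform order statistics on $[0,T]$.

**Proposition 4.1.** *Let the names be independent with constant intensity $\alpha$, let $1-e^{-\alpha T}<\mu$, and let $k=\lceil\mu n\rceil$. As $n\to\infty$,*
$$\frac{\mathrm E\big((\mathcal L^{\rm KS})^2\big)}{\mathrm P(\mathcal E_k)^2}\ge(1-o(1))\Big(\frac{\alpha T}{4}\coth\frac{\alpha T}{4}\Big)^{k-1}.$$

The base exceeds one, so this estimator is not asymptotically optimal. The model belongs to every class $\mathcal M(K,\epsilon)$.

**Remark 4.2.** Take $\mu=1/2$, $\alpha T=0.1$ and $p=1-e^{-0.1}$. The right side of condition (5) in [KS21] equals $4p(1-p)n/(eT)>0.12\,n/T$, while $\overline p\le0.1\,n/T$. The hypotheses of Corollary 4.6 in that paper thus hold and its conclusion fails. The gap is the negative association asserted in its inequality (15). Its Theorem 3.1 is not affected.

### 4.3. Limits of efficient estimation

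Neither (A3) nor (A4) can simply be removed.

**Theorem 4.3.** *There is $K_0$ such that approximating $\mathrm P(\mathcal E_k)$ within a factor $e^n$, for $k\le6n/7$, is NP-hard on each of the following classes with $K=K_0$:*

*(a) models with linear response that satisfy (A1)–(A3);*

*(b) for any fixed $\epsilon>0$, models that satisfy (A1), (A2) and (A4).*

Unless $\mathrm{NP}=\mathrm{RP}$, neither class admits a polynomial-time unbiased estimator with polynomially bounded relative variance.

## 5. Examples

### 5.1. Networked default clustering

The model of [KS21, Section 5.1] has pre-default intensities $\omega_i\eta^0+\eta^i$, where $\eta^0$ is an independent common factor and
$$d\eta_t^i=\kappa_i(\vartheta_i-\eta_t^i)\,dt+\sigma_i\sqrt{\eta_t^i}\,dW_t^i+\sum_jd_{ij}\,dN_t^j,\qquad N^j_t=1_{\{T_j\le t\}}.$$
Let $B_i'=1-\kappa_iB_i-\frac12\sigma_i^2B_i^2$ with $B_i(0)=0$. Appendix B.2 shows that, given $\eta^0$, the default times follow exactly our linear model with
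$$a_i(t)=\omega_i\eta_t^0+\eta_0^iB_i'(t)+\kappa_i\vartheta_iB_i(t),\qquad h_{ij}(u)=d_{ij}B_i'(u)/\alpha\quad(u>0). \tag{3}$$
For the parameter ranges of [KS21], where $d_{ij}\le1/n$, the constant $K$ depends only on $\sup_{t\le T}\eta_t^0$, and $\epsilon=O(1/n)$. Theorem 3.1 thus applies conditionally on the factor path for all large $n$. It continues to apply when the exposures are sparse, provided (A1) and (A4) hold.

### 5.2. Contagion on bounded-degree graphs

Fix any $\Delta>0$ and any $d$-regular graph. Let $\lambda_i(t,y)=\alpha(1+y)$, and let $h_{ij}(u)=(\Delta/d)1_{\{u>0\}}$ for neighbors $i,j$. This is a susceptible–infected epidemic with spontaneous infection. Theorem 3.1 applies as soon as $d\ge\Delta/\epsilon_0(1+\Delta,\mu)$, a bound independent of $n$. No expansion, girth or symmetry condition is needed.

## 6. Conclusion

Under (A1)–(A4) with sufficiently weak links, upper-tail probabilities with $k\le\mu n$ can be estimated to any relative accuracy in polynomial time, and the conditional scenarios can be sampled to any accuracy. The result is a complexity guarantee. The proof gives a very small $\epsilon_0$ and a large $C$, and we report no numerical experiments. Thresholds with $k/n\to1$, lower tails, and rare movements of a common factor are not covered.

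## A. Proofs

In Sections A.1–A.6 and B.1 we rescale time so that $\alpha=1$. Then $T\le zT\le\theta$ and $1\le\nu(\mathbb X)\le1+\theta$. We assume $\epsilon\le1$. Positive constants $c,C$ depend only on $(K,\mu)$ and may change between occurrences.

The responses $\lambda_i^u$ again satisfy (A1)–(A4), so it suffices to prove (i) for $u=1$. Write $\pi=\pi_{z,1}$ and $H=H_1$. Unmarked expectations refer to $\pi$, and $\mathrm E_i$ is conditional on all coordinates except $x_i$. Put $\mathcal D(F)=\sum_i\mathrm E\operatorname{Var}_iF$. A *Poincaré constant* is a number $\gamma\ge1$ with $\operatorname{Var}F\le\gamma\mathcal D(F)$ for all bounded $F$.

### A.1. Consequences of monotonicity and concavity

We have $H=\sum_m\ell_m(x_m,y_m(\cdot\,;x))$, where
$$\ell_m(s,y)=1_{\{s\le T\}}\log\lambda_m(s,y(s))-\int_0^{s\wedge T}\lambda_m(t,y(t))\,dt.$$
Let primes denote derivatives in $y$. In bounded directions $v,w$,
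$$\ell_m'[v]=1_{\{s\le T\}}\frac{\lambda_m'v}{\lambda_m}(s)-\int_0^{s\wedge T}\lambda_m'v\,dt,$$
$$\ell_m''[v,w]=1_{\{s\le T\}}\Big(\Big(\frac{\lambda_m''}{\lambda_m}-\frac{(\lambda_m')^2}{\lambda_m^2}\Big)vw\Big)(s)-\int_0^{s\wedge T}\lambda_m''vw\,dt.$$
By (A1), $\ell_m$ and its first three derivatives are bounded by $C$, with directions measured in the supremum norm.

**Lemma A.1.** *For every $m$ and every bounded measurable $v$,*
$$\mathrm E\big(\ell_m''[v,v]+\ell_m'[v]^2\big)\le0, \tag{4}$$
*where the derivatives are evaluated at $(x_m,y_m(\cdot\,;x))$. Moreover, $\pi(x_m\le T)\ge zT/(1+zT)$.*

*Proof.* We use the threshold construction [Sel83]. Take independent standard exponentials $\xi_i$, and let $x_i$ be the first time in $[0,T]$ at which $\Lambda_i$ reaches $\xi_i$, or $\infty$ if there is none. Then $x$ has law $\mathrm P$.

The map $\xi\mapsto x$ is nondecreasing. Otherwise, take $\xi\le\tilde\xi$ and choose $i$ with $\tilde x_i<x_i$ and $\tilde x_i$ minimal. Every $j$ with $\tilde x_j<\tilde x_i$ has $x_j\le\tilde x_j$, and only these $j$ affect $\Lambda_i(\tilde x_i;\tilde x)$. Hence (A2) gives $\Lambda_i(\tilde x_i;x)\ge\Lambda_i(\tilde x_i;\tilde x)\ge\xi_i$, a contradiction.

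Condition on $(\xi_j)_{j\ne m}$. Up to time $x_m$, the input $y_m$ agrees with its value in the system where $m$ never fails, which is now a fixed function. So under $\mathrm P$, the time $x_m$ has a fixed hazard $\lambda_m\ge1$ with integral $\Lambda_m$. Also $z^N=g(x_m)$ for a nonincreasing function $g$, and $g(t)\ge zg(\infty)$ for $t\le T$. The odds of $\{x_m\le T\}$ after tilting are therefore at least $z(e^T-1)\ge zT$. This proves the second claim.

Put $q(s)=\ell_m''[v,v]+\ell_m'[v]^2$. Differentiation in $t$ verifies that
$$\int_0^tq\lambda_me^{-\Lambda_m}\,ds=e^{-\Lambda_m(t)}\Big(\int_0^t\lambda_m''v^2\,ds-\Big(\int_0^t\lambda_m'v\,ds\Big)^2\Big).$$
This is nonpositive by (A3), and at $t=T$ it equals $-q(\infty)e^{-\Lambda_m(T)}$. Thus $q$ has nonpositive integral, against the conditional law of $x_m$, over every initial segment of $\mathbb X$. Since $g$ is a nonnegative mixture of indicators of initial segments, $\mathrm E^{\mathrm P}(z^Nq)\le0$. Now use (2). ∎

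### A.2. Linearization

Let $|D_jF|$ be the supremum of $|F(x)-F(x^{j\to s})|$ over $x$ and $s$. Define $|D_jD_lF|$ and $|D_iD_jD_lF|$ in the same way from mixed differences in distinct coordinates. Put
$$\tilde\delta=I+\delta,\qquad A_{ij}=\sum_m\tilde\delta_{mi}\tilde\delta_{mj},\qquad A_{ijl}=\sum_m\tilde\delta_{mi}\tilde\delta_{mj}\tilde\delta_{ml}.$$
The matrices $\tilde\delta$ and $A$ have row and column sums at most $C$, and hence operator norms at most $C$. Their off-diagonal entries are at most $C\epsilon$, and $A_{ii}\ge1$.

The input $y_m$ is additive in the coordinates, so each difference in $x_j$ applied to $\ell_m$ contributes a factor $\tilde\delta_{mj}$. Therefore
$$|D_iH|\le C,\qquad|D_iD_jH|\le CA_{ij},\qquad|D_iD_jD_lH|\le CA_{ijl}. \tag{5}$$

Call $G$ *$i$-local of size $b$* if, for all $j\ne l$,
$$|G|\le b,\qquad|D_jG|\le bA_{ij},\qquad|D_jD_lG|\le b(A_{ij}A_{il}+A_{ijl}).$$
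By (5), the function $H(x^{i\to s})-H(x)$ is $i$-local of size $C$; when $j=i$ or $l=i$, use $A_{ii}\ge1$. Locality of size $C$ is preserved by products, by integration against $\nu$, and by composition with a function that is bounded together with two derivatives. Hence
$$W_{i,s}(x)=e^{H(x^{i\to s})-H(x)}\qquad\text{and}\qquad\pi_i(s\mid x)=\frac{W_{i,s}(x)}{\int W_{i,t}(x)\,\nu(dt)}$$
are $i$-local of size $C$, and both take values in $[c,C]$. The second is the conditional $\nu$-density of $x_i$. The marginal density $\bar\pi_i(s)=\mathrm E\,\pi_i(s\mid x)$ also lies in $[c,C]$.

**Lemma A.2.** *Let $\gamma$ be a Poincaré constant for $\pi$. Let $G=\sum_iG_i$, with $G_i$ $i$-local of size $b_i$, and put $g_j(s)=\mathrm E\,G(x^{j\to s})$. With $|b|^2=\sum_ib_i^2$,*
$$\sum_j\operatorname{Var}g_j(x_j)\le C|b|^2,\qquad\operatorname{Var}\Big(G-\sum_jg_j(x_j)\Big)\le C\gamma^2\epsilon|b|^2.$$

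*Proof.* The oscillation of $g_j$ is at most $(Ab)_j$, which gives the first bound.

Let $F=G-\sum_jg_j(x_j)$. The difference $F(x^{j\to s})-F(x^{j\to s'})$ is the centered version of $G(x^{j\to s})-G(x^{j\to s'})$. Its second moment is thus at most $\gamma\sum_{l\ne j}|D_jD_lG|^2$. Since the conditional densities are bounded, a second use of the Poincaré inequality gives
$$\operatorname{Var}F\le C\gamma^2\sum_{j\ne l}|D_jD_lG|^2.$$
For $M\in\{A,\tilde\delta\}$ and $j\ne l$ we have $\sum_mM_{mj}M_{ml}\le C\epsilon$, because each product has an off-diagonal factor. By Cauchy–Schwarz, for any vector $a$,
$$\sum_{j\ne l}\Big(\sum_ma_mM_{mj}M_{ml}\Big)^2\le C\epsilon\sum_ma_m^2\Big(\sum_jM_{mj}\Big)^2\le C\epsilon|a|^2.$$
Apply this with $(M,a)=(A,b)$ and with $(M,a)=(\tilde\delta,\tilde\delta b)$. ∎

### A.3. A variance bound independent of the Poincaré constant

**Lemma A.3.** *There is $c_1>0$, depending only on $(K,\mu)$, with the following property. If $\gamma^2\epsilon\le c_1$, then every $G$ as in Lemma A.2 satisfies $\operatorname{Var}G\le C|b|^2$, with $C$ independent of $\gamma$.*

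*Proof.* We work in $\bigoplus_iL^2(\bar\pi_i\nu)$. Let $\mathcal H$ be the subspace on which every component has mean zero. For $f\in\mathcal H$ put
$$S_f=\sum_if_i(x_i),\qquad G_f=\sum_i\mathrm E_if_i(x_i).$$
The $i$th term of $G_f$ is $i$-local of size $C\|f_i\|$. Let $(Jf)_j$ be the centered version of $s\mapsto\mathrm E\,G_f(x^{j\to s})$. By Lemma A.2, $J$ is a bounded linear operator on $\mathcal H$, and
$$\operatorname{Var}(G_f-S_{Jf})\le C\gamma^2\epsilon\|f\|^2. \tag{6}$$

We show that $I-J$ is coercive. Let $\phi_i=f_i\bar\pi_i\nu$, a signed measure with mass zero and total variation at most $\|f_i\|$. Write $\approx$ for equality up to $C\sqrt{\gamma\epsilon}\,\|f\|^2$. Errors are summed using the operator norm bounds on $A$ and $\delta$.

*Step 1: reduction to second differences of $H$.* Fix $i\ne j$, $x$ and $s$, and set
$$U(t)=H(x^{i\to t,j\to s})-H(x^{i\to t})-H(x^{j\to s})+H(x).$$
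Then $|U|\le CA_{ij}\le C\epsilon$, and $\pi_i(t\mid x^{j\to s})$ is proportional to $\pi_i(t\mid x)e^{U(t)}$. Expanding the exponential gives
$$(\mathrm E_if_i)(x^{j\to s})=(\mathrm E_if_i)(x)+\operatorname{Cov}_{\pi_i(\cdot\mid x)}(f_i,U)+O(\epsilon A_{ij}\|f_i\|).$$
Replacing $\pi_i(\cdot\mid x)$ by $\bar\pi_i$ turns the covariance into $\int U\,d\phi_i$. The error is at most $CA_{ij}\|f_i\|\,\|\pi_i(\cdot\mid x)-\bar\pi_i\|_{L^2(\nu)}$. The last norm has mean at most $C\sqrt{\gamma\epsilon}$, because
$$\operatorname{Var}\pi_i(t\mid x)\le C\gamma\sum_{l\ne i}A_{il}^2\le C\gamma\epsilon.$$
Now integrate against $\phi_j(ds)$ and sum. Terms that do not depend on both $s$ and $t$ vanish, and $\mathrm E_jf_j$ does not depend on $x_j$. We obtain
$$\langle f,Jf\rangle\approx\sum_{i\ne j}\mathrm E\iint H(x^{i\to t,j\to s})\,\phi_i(dt)\,\phi_j(ds). \tag{7}$$

*Step 2: completing the square.* Define
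$$v_{mj}(t)=\int h_{mj}(t-s)\,\phi_j(ds),\qquad v_m=\sum_jv_{mj},$$
$$\bar y_m(t)=\mathrm E\,y_m(t;x),\qquad\sigma_m(t)=\ell_m'(t,\bar y_m)[v_m].$$
Since $\|v_{mj}\|_\infty\le\delta_{mj}\|f_j\|$, we have
$$\sum_m\|v_m\|_\infty^2\le C\|f\|^2,\qquad\sum_{m,j}\|v_{mj}\|_\infty^2\le C\epsilon\|f\|^2. \tag{8}$$
Also $\operatorname{Var}y_m(t;x)\le\gamma\sum_j\delta_{mj}^2\le\gamma K\epsilon$. Hence, for every $t\in\mathbb X$ and bounded $v$,
$$\mathrm E\big|\ell_m'(t,y_m)[v]-\ell_m'(t,\bar y_m)[v]\big|\le C\sqrt{\gamma\epsilon}\,\|v\|_\infty. \tag{9}$$
This also holds with $t=x_m$, because $y_m$ does not involve $x_m$ and $\pi_m(\cdot\mid x)\le C$.

Insert $H=\sum_m\ell_m$ into (7). For $m=i$, Taylor's formula gives
$$\int\ell_i\big(t,y_i(\cdot\,;x^{j\to s})\big)\phi_j(ds)=\ell_i'\big(t,y_i(\cdot\,;x)\big)[v_{ij}]+O(\delta_{ij}^2\|f_j\|).$$
By (9), the sum of these terms is $\approx\langle f,\sigma\rangle$. The terms with $m=j$ contribute the same amount.

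For $m\notin\{i,j\}$, write the mixed second difference of $\ell_m$ as a double integral of $\ell_m''$. The bound on the third derivative shows that the term equals
$$\mathrm E\,\ell_m''(x_m,y_m)[v_{mi},v_{mj}]+O(\epsilon\,\delta_{mi}\delta_{mj}\|f_i\|\|f_j\|).$$
By (8) we may add the diagonal $i=j$, so the sum of these terms is $\approx\sum_m\mathrm E\,\ell_m''[v_m,v_m]$. By (4), this last sum is at most $-\sum_m\mathrm E\,\ell_m'[v_m]^2$, which is $\approx-\|\sigma\|^2$ by (8) and (9). Altogether,
$$\langle f,(I-J)f\rangle\ge\|f-\sigma\|^2-C\sqrt{\gamma\epsilon}\,\|f\|^2. \tag{10}$$

*Step 3: causality.* Because $h_{mj}(t-s)=0$ for $s\ge t$,
$$|\sigma_m(t)|\le C\sum_j\delta_{mj}\int_{\{s<t\}}|f_j|\,d\nu\qquad(t\in\mathbb X).$$
Taking Euclidean norms over the names gives
$$|f(t)|\le|f(t)-\sigma(t)|+C\int_{\{s<t\}}|f|\,d\nu.$$
Since $\nu([0,T])\le\theta$, Gronwall's inequality bounds the last integral by $C\int|f-\sigma|\,d\nu$. As $c\le\bar\pi_i\le C$, it follows that $\|f\|\le C\|f-\sigma\|$. For small $c_1$, (10) now yields $\langle f,(I-J)f\rangle\ge c\|f\|^2$. By the Lax–Milgram theorem, $I-J$ has an inverse of norm at most $C$.

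*Step 4: conclusion.* Given $g\in\mathcal H$, put $f=(I-J)^{-1}g$. Then $S_g=(S_f-G_f)+(G_f-S_{Jf})$, and
$$\operatorname{Cov}(S_g,S_f-G_f)=\sum_i\mathrm E\operatorname{Cov}_i(g_i,f_i)\le\|g\|\|f\|.$$
With (6), this gives $\operatorname{Var}S_g\le C\|g\|^2+C\|g\|\sqrt{\operatorname{Var}S_g}$. Hence $\operatorname{Var}S_g\le C\|g\|^2$. Apply this to the centered functions $g_j$ of Lemma A.2 and add the remainder bound from that lemma. ∎

### A.4. Proof of Theorem 3.1(i)

Let $\gamma_n$ be the least common Poincaré constant of $\pi$ over all models in $\mathcal M(K,\epsilon)$ with at most $n$ names, all horizons, and all $z\ge1$ with $zT\le\theta$. Clearly $\gamma_1=1$.

*A crude bound.* Deleting name $n$ leaves a model in the class, with tilted law $\pi^-$, and changes $H$ by at most $C$. So $\pi$ has density in $[c,C]$ relative to $\pi^-\otimes\nu/\nu(\mathbb X)$. By tensorization, this product has Poincaré constant $\gamma_{n-1}$. Both $\operatorname{Var}F$ and $\mathrm E\operatorname{Var}_iF$ are infima of expected squares, so a bounded change of density alters them by bounded factors [HS87]. Hence
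$$\gamma_n\le C_1\gamma_{n-1}. \tag{11}$$

*An improved bound.* We claim that for some $\gamma_*=\gamma_*(K,\mu)\ge1$,
$$\gamma_n^2\epsilon\le c_1\quad\Longrightarrow\quad\gamma_n\le\gamma_*. \tag{12}$$

Let a superscript $t$ denote conditioning of $\pi$ on the history up to time $t$, and let $S$ be the set of survivors. The conditional law of $(x_j-t)_{j\in S}$ is the $z$-tilted law of a residual model. That model has horizon $T-t$ and responses
$$(r,y)\mapsto\lambda_i\Big(t+r,\;y+\sum_{j\notin S}h_{ij}(t+r-x_j)\Big),\qquad i\in S.$$
It satisfies (A1)–(A4), so Lemma A.3 applies to it with $\gamma=\gamma_n$. For $j\in S$, the function $W_{j,t}$ is the function $W_{j,0}$ of the residual model. Therefore $\operatorname{Var}^t(\sum_{j\in S}b_jW_{j,t})\le C|b|^2$ for all real vectors $b$. By duality,
$$\sum_{j\in S}\operatorname{Cov}^t(F,W_{j,t})^2\le C\operatorname{Var}^tF. \tag{13}$$

The martingale $\mathrm E^tF$ is the ratio of the integrals of $Fe^H$ and $e^H$ over the survivors' remaining times. It is Lipschitz between events, so its quadratic variation is the sum of its squared jumps. The same integrals show that, under $\pi$, a name $j\in S$ has intensity
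$$\frac{z\,\mathrm E^tW_{j,t}}{1+z(T-t)}\le Cz.$$
If $j$ fails at time $t$, the martingale jumps by
$$\Gamma_{j,t}=\frac{\mathrm E^t\big(F(x^{j\to t})W_{j,t}\big)}{\mathrm E^tW_{j,t}}-\mathrm E^tF=\frac{\mathrm E^t\big((F(x^{j\to t})-F)W_{j,t}\big)+\operatorname{Cov}^t(F,W_{j,t})}{\mathrm E^tW_{j,t}}.$$
Put $V(t)=\mathrm E\operatorname{Var}^tF$. The martingale isometry, (13), and $c\le W_{j,r}\le C$ give
$$V(t)\le C\int_t^T\mathrm E\sum_{j\in S}\Gamma_{j,r}^2\,z\,dr\le C\int_t^T\Big(\sum_j\mathrm E\big(F(x^{j\to r})-F\big)^2+V(r)\Big)z\,dr.$$
The first term on the right contributes at most $C\mathcal D(F)$, since $\pi_j(\cdot\mid x)\ge c$. Gronwall's inequality gives $\operatorname{Var}F=V(0)\le Ce^{C\theta}\mathcal D(F)$, which proves (12).

*Induction.* Take $\epsilon=\epsilon_0=\min\{1,c_1/(C_1\gamma_*)^2\}$. If $\gamma_{n-1}\le\gamma_*$, then (11) gives $\gamma_n^2\epsilon_0\le c_1$, and (12) gives $\gamma_n\le\gamma_*$. ∎

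### A.5. A local lower bound

Write $\rho=\rho(z)$. The bounds on $\bar\pi_i$ and part (i) give
$$c_2nzT\le\rho\le C_2nzT,\qquad\operatorname{Var}N\le C\rho. \tag{14}$$

**Lemma A.4.** *If $|\rho-k|\le\frac12\sqrt k$, then $\pi(N=k)\ge c/\sqrt k$.*

*Proof.* Note that $k/2\le\rho\le3k/2$. Removing one event from a scenario with $m+1$ events shows that, for bounded $\Phi$,
$$(m+1)\,\mathrm E(\Phi;N=m+1)=\mathrm E\Big(\sum_{i:\,x_i=\infty}\int_0^T\Phi(x^{i\to t})W_{i,t}\,z\,dt;\;N=m\Big). \tag{15}$$
Put $B=\sum_{i:\,x_i=\infty}\int_0^TW_{i,t}\,z\,dt$ and $\Xi=(B-\rho)/\sqrt k$. Summing (15) with $\Phi=1$ gives $\mathrm E\,\Xi=0$. Locality gives $|D_jB|\le CzT$. Hence $|D_j\Xi|\le C/\sqrt k$, and $\sum_j|D_j\Xi|^2\le C$ by (14).

We bound an exponential moment by the argument of [AS94]. Part (i) gives $\operatorname{Var}e^{r\Xi/2}\le Cr^2\mathrm Ee^{r\Xi}$ for $|r|\le1$. Thus $\mathrm Ee^{r\Xi}\le(1-Cr^2)^{-1}(\mathrm Ee^{r\Xi/2})^2$ for small $|r|$. Iterating, we find $c_3>0$ such that $\Phi=e^{c_3|\Xi|}$ satisfies $\mathrm E\Phi^4\le C$.

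Let $p_m=\pi(N=m)$ and $\tilde p_m=\mathrm E(\Phi;N=m)$. Since $\Phi(x^{i\to t})=\Phi(x)(1+O(k^{-1/2}))$, identity (15) yields
$$\rho\sum_{m=0}^n|\tilde p_{m+1}-\tilde p_m|\le\mathrm E\Big(\Phi\big(|N-\rho|+|B-\rho|+CB/\sqrt k\big)\Big)\le C\sqrt k.$$
As $\tilde p_{n+1}=0$, we get $p_m\le\tilde p_m\le C_3/\sqrt k$ for all $m$. Define $e_m=1+\log(C_3/(\sqrt k\,p_m))\ge1$. Jensen's inequality gives $\mathrm E(|\Xi|\mid N=m)\le Ce_m$.

By Chebyshev's inequality, some $m_0$ satisfies $|m_0-k|\le C\sqrt k$ and $e_{m_0}\le C$. Suppose $m$ and $m+1$ both lie between $m_0$ and $k$. Then
$$ck\le\max\{1,k-C\sqrt k\}\le m+1\le Ck,\qquad n-m\ge\max\{1,(1-\mu)n-C\sqrt n\}\ge cn.$$
On $\{N=m\}$, the variable $B$ is comparable to $zT(n-m)$, and hence to $k$. By (15), the ratio
$$\frac{p_{m+1}}{p_m}=\frac{\mathrm E(B\mid N=m)}{m+1}=\frac{\rho+\sqrt k\,\mathrm E(\Xi\mid N=m)}{m+1}$$
lies in $[c,C]$ and differs from $1$ by at most $Ce_m/\sqrt k$. Therefore $|e_{m+1}-e_m|\le C\min\{1,e_m/\sqrt k\}$. In particular $e_m\le Ce_{m+1}$, so
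$$|e_{m+1}-e_m|\le C\min\{e_m,e_{m+1}\}/\sqrt k.$$
Stepping from $m_0$ to $k$ gives $e_k\le(1+C/\sqrt k)^{C\sqrt k}e_{m_0}\le C$. ∎

Consequently, every admissible $z$ satisfies
$$q:=\mathrm E\,\psi\ge c/\sqrt n. \tag{16}$$
In the first case of admissibility, this follows from Lemma A.4. In the second case, $z=1$ and $(\rho-k)^2\ge\rho/6$, so Cantelli's inequality and (14) give $q=\pi(N\ge k)\ge c$.

### A.6. Proof of Theorem 3.1(ii), (iv), (v) and Corollary 3.2

An update at level $u$ is lazy and reversible for $\pi_{z,u}$. Its Dirichlet form is at least $c\mathcal D(F)/n$, since $W_{i,s}\ge c$ and $\pi_i(\cdot\mid x)\le C$. By (i), its spectral gap is at least $c/n$. Choose $R$ so that a sweep contracts centered functions in $L^2(\pi_{z,u})$ by a factor of at most $1/8$.

Write
$$\pi^l=\pi_{z,l/L},\qquad w_l=\frac{d\pi^{l+1}}{d\pi^l},\qquad M_l=\prod_{j<l}w_j(x^j),\qquad\bar\psi=\frac1L\sum_{l>L}\psi(x^l).$$
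By (2), $\mathrm P(\mathcal E_k)=z^{-k}Z_1q$. By construction, $\mathcal L_k=z^{-k}Z_1M_L\bar\psi$.

*(ii)* Invariance of the sweeps gives $\mathrm E^{\mathrm Q_k}(M_lf(x^l))=\pi^l(f)$ by induction on $l\le L$. It also gives $\mathrm E^{\mathrm Q_k}(M_Lf(x^l))=\pi(f)$ for $l\ge L$. Averaging over the choice of $Y$,
$$\mathrm E^{\mathrm Q_k}(\mathcal L_kf(Y))=z^{-k}Z_1\pi(\psi f)=\mathrm E^{\mathrm P}(f1_{\mathcal E_k}).$$

*(iv)* By (A1), $|\partial_uH_u|\le Cn$ and $|D_j\partial_uH_u|\le C$. For $L\ge Cn$ we therefore have $w_l\le2$ and $|D_jw_l|\le C/L$. Part (i) gives $\operatorname{Var}_{\pi^l}w_l\le\chi^2:=Cn/L^2$.

Let $\zeta_l$ be the $\pi^l$-density of the measure $\mathrm E^{\mathrm Q_k}(M_l^2;x^l\in\cdot\,)$. By reversibility, $\zeta_{l+1}$ is the sweep operator at level $(l+1)/L$ applied to $w_l\zeta_l$. Let $a_l$ and $b_l$ be the mean and standard deviation of $\zeta_l$ under $\pi^l$. Then $a_0=1$, $b_0=0$, and
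$$a_{l+1}=a_l\pi^l(w_l^2)+\pi^l\big((w_l^2-1)(\zeta_l-a_l)\big)\le(1+\chi^2)a_l+3\chi b_l,$$
$$b_{l+1}\le\tfrac18\|w_l\zeta_l-a_l\|_{L^2(\pi^{l+1})}\le\tfrac{\sqrt2}{8}(2b_l+\chi a_l).$$
By induction, $a_l\le(1+4\chi^2)^l$ and $b_l\le\chi(1+4\chi^2)^l$. Hence $\operatorname{Var}^{\mathrm Q_k}M_L=a_L-1\le Cn/L$ and $b_L\le C/\sqrt L$.

Let $v(x)=\mathrm E^{\mathrm Q_k}((\bar\psi-q)^2\mid x^L=x)$, which lies in $[0,1]$. In stationarity the lag-$r$ correlation of $\psi$ is at most $8^{-r}$, so $\pi(v)\le1/L$. Thus
$$\mathrm E^{\mathrm Q_k}\big(M_L^2(\bar\psi-q)^2\big)=\pi(\zeta_Lv)\le a_L/L+b_L/\sqrt L\le C/L.$$
Finally,
$$\frac{\mathcal L_k}{\mathrm P(\mathcal E_k)}-1=(M_L-1)+\frac{M_L(\bar\psi-q)}{q}.$$
By (16), both terms have second moment at most $Cn/L$.

*(v)* By (ii), for every measurable set $\mathscr A$,
$$\mathrm Q_k(Y\in\mathscr A)-\mathrm P(\mathscr A\mid\mathcal E_k)=\mathrm E^{\mathrm Q_k}\Big(\big(1-\mathcal L_k/\mathrm P(\mathcal E_k)\big)1_{\mathscr A}(Y)\Big).$$
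Apply Cauchy–Schwarz and (iv).

*Corollary 3.2.* Here $\rho(1)\le k$, so only the first case of admissibility occurs. Lemma A.4 gives (16) for $\psi=1_{\{N=k\}}$, and the rest of the argument is unchanged. ∎

### A.7. Proof of Proposition 4.1

In this model $\mathcal L^{\rm KS}$ is a constant times $\exp(-\alpha\sum_{j<k}\tau_j-\alpha(n-k+1)\tau_k)$. Given $\tau_k$, the earlier times are the ordered values of independent uniforms on $[0,\tau_k]$. Hence
$$\mathrm E\big((\mathcal L^{\rm KS})^2\mid\tau_k\big)=r(\alpha\tau_k)^{k-1}\,\mathrm E(\mathcal L^{\rm KS}\mid\tau_k)^2,\qquad r(b)=\tfrac b2\coth\tfrac b2.$$
The function $r$ is increasing, and $\mathcal L^{\rm KS}$ is the likelihood ratio on $\{\tau_k\le T\}$. Restricting to $\tau_k>T/2$ and using Jensen's inequality gives
$$\mathrm E\big((\mathcal L^{\rm KS})^2\big)\ge r(\alpha T/2)^{k-1}\big(\mathrm P(\overline N_T\ge k)-\mathrm P(\overline N_{T/2}\ge k)\big)^2.$$
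By Cramér's theorem for binomial variables, the second probability is exponentially smaller than the first. ∎

### A.8. Proof of Theorem 4.3

We use the gap hardness of vertex cover [AK00, CC06]. There is a rational $c_0\in(0,1)$ for which the following problem is NP-hard. Given a graph of maximum degree $3$ with $m$ vertices and $E$ edges, and an integer $\tau$, distinguish between two cases:

- *Yes:* there is a vertex cover of size $\tau$.
- *No:* every vertex cover has size at least $\tau+c_0m$.

We may assume $\tau\le3m/4$, since such a graph always has a cover of at most that size.

*Construction.* Let $T=1$, $h_{ij}(u)=\delta_{ij}1_{\{u>0\}}$ and $\eta=c_0/6$. Replace each vertex by a block of $2M$ names with mutual weights $1/M$. Replace each edge by a block of $M$ names, each receiving weight $1/(2M)$ from every name in the two endpoint blocks. For a small constant $\alpha$, take

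- in (a), $M=1$ and $\lambda(y)=\alpha+y$;
- in (b), $M=\lceil1/\epsilon\rceil$ and $\lambda(y)=\alpha+((y-1+\eta)_+/\eta)^4$.

Row and column sums are at most $4$. The stated assumptions thus hold with a constant $K_0$ depending only on $\alpha$ and $\eta$. We have $n=M(2m+E)\le7Mm/2$. Set $k=M(2\tau+E)$, so that $n-k\ge Mm/2\ge n/7$. We use the thresholds $\xi_i$ of Section A.1.

*Yes case.* In each block of the cover, require $\xi_i\le\alpha/3$ for a fixed set of $M$ names. Require $\xi_i\le1/3$ for all other names. An input of at least $1$ gives a rate of at least $1$. So the fixed names fail by time $1/3$, the cover blocks by time $2/3$, and all edge blocks by time $1$. Hence $\mathrm P(\mathcal E_k)\ge4^{-n}\alpha^{M\tau}$.

*No case.* Call a name *spontaneous* if $\xi_i\le\alpha$. Call a vertex *active* if its block has more than $(1-\eta)M$ spontaneous names. A name has rate $\alpha$ as long as each block feeding it has at most $(1-\eta)M$ failures, since its input is then $0$ in (a) and at most $1-\eta$ in (b). So only spontaneous names fail in inactive vertex blocks and in edge blocks with no active endpoint.

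Suppose there are $a$ active vertices and $b$ edges with no active endpoint. Then $a+b\ge\tau+c_0m$. On $\mathcal E_k$, the blocks just described contain at least $M(2(\tau-a)+b)$ failures. With $d=a-\tau$, the number of spontaneous names divided by $M$ is therefore at least
$$(1-\eta)a+(b-2d)_+\ge\tau+d+(c_0m-3d)_+-\eta m\ge\tau+c_0m/6.$$
A union bound gives $\mathrm P(\mathcal E_k)\le2^n\alpha^{M\tau+c_0Mm/6}$.

The ratio of the two bounds is at least $(\alpha^{-c_0/21}/8)^n$. This exceeds $e^{2n}$ for a small rational $\alpha$ depending only on $c_0$. An approximation within a factor $e^n$ thus separates the two cases. ∎

## B. Computational Details

### B.1. Calibration and proof of Theorem 3.1(iii)

If $c_2nT\ge k$, then (14) shows that $z=1$ is admissible. Otherwise put
$$z_-=\max\{1,k/(C_2nT)\},\qquad z_+=\min\{\theta/T,k/(c_2nT)\}.$$
Lemma A.1 gives $\rho(\theta/T)\ge\mu n\ge k$. Together with (14), this implies $z_-\le z_+\le Cz_-$ and $\rho(z_+)\ge k$. Moreover, either $z_-=1$ or $\rho(z_-)\le k$. On $[z_-,z_+]$,
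$$0\le\frac{d\rho}{d\log z}=\operatorname{Var}N\le Ck. \tag{17}$$

The density of $\pi_{z,0}$ relative to $\pi_{z,1}$ is at most $e^{Cn}$. So $Cn$ sweeps at level $1$ bring a draw from $\pi_{z,0}$ within any prescribed constant total variation distance of $\pi_{z,1}$. By (17), averaging $N$ over a constant number of such runs estimates $\rho(z)$ within $\sqrt k/8$ with probability at least $3/4$. Take medians of $C\log(2n/\beta)$ fresh averages. With probability at least $1-\beta$, all of the $O(\log 2n)$ estimates used below then have this accuracy.

If the estimate at $z_-$ is at least $k-\frac38\sqrt k$, return $z_-$, which is then admissible. Otherwise $\rho(z_-)<k\le\rho(z_+)$. Bisect in $\log z$, and return the first midpoint whose estimate is within $\frac38\sqrt k$ of $k$. That midpoint is admissible. At every other midpoint, the estimate identifies the half containing the root of $\rho(z)=k$. By (17), the search stops within $C\log(2n)$ rounds. If inaccurate estimates prevent it from stopping by then, return $z_-$. The total cost is at most $Cn^2\log^2(2n/\beta)$ updates. ∎

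### B.2. Networked default clustering

Condition on $\eta^0$ and fix a scenario $x$. Given the Brownian motions, its likelihood is a product over names. The $i$th factor involves only $W^i$, through the square-root diffusion with deterministic jumps $d_{ij}$ at the times $x_j$, $j\ne i$. The factors can therefore be averaged separately.

The affine transform formula [DPS00], applied between the jump times, gives
$$\mathrm E\,e^{-\int_0^t\eta_s^i\,ds}=\exp\Big(-\eta_0^iB_i(t)-\kappa_i\vartheta_i\int_0^tB_i(s)\,ds-\sum_{j\ne i}d_{ij}B_i\big((t-x_j)_+\big)\Big).$$
Multiply by $e^{-\omega_i\int_0^t\eta_s^0ds}$ and call the result $S_i(t)$. The averaged $i$th factor is $-S_i'(x_i)$ if $x_i\le T$, and $S_i(T)$ otherwise. This is the likelihood factor for the hazard $-S_i'/S_i$, which is the linear model (3). Finally, $B_i''=-(\kappa_i+\sigma_i^2B_i)B_i'$ gives $e^{-\kappa_iT-\sigma_i^2T^2/2}\le B_i'\le1$ on $[0,T]$. These bounds yield (A1) for the parameter ranges in Section 5.1.
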